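# Lee–Yang zeros of the fourth-order transition in the two-dimensional one-component plasma

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean radial displacement of the harmonically trapped 2D one-component plasma has a fourth-order disk–annulus transition. We study the complex zeros of its Laplace transform, which produce this singularity. For every fixed inverse temperature $\beta>0$, the disk and annulus free energies remain valid, in $L^1_{\rm loc}$, on two explicit complex domains whose compact subsets contain only $O(N\log N)$ zeros. The domains are separated by two curved wedges of opening $\pi/4$. For $(N^{-1}\log N)^{1/4}\ll R\le 1/4$, the number of zeros within distance $R$ of the critical point is of order $N^2R^4$, and these zeros obey a $\beta$-independent sum rule. At $\beta=2$ the zeros do not condense on lines, but fill the wedges with an explicit positive density. For $\beta\ne2$ the density inside the wedges is left open.

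***Introduction.*** The two-dimensional one-component plasma (2D-OCP) consists of $N$ equal charges $z_1,\dots,z_N\in\mathbb C$ that repel logarithmically and are held together by a harmonic trap. Its Gibbs measure at inverse temperature $\beta$ is

$$
\mathbb P_\beta(\{z_k\})\propto\prod_{i<j}|z_i-z_j|^\beta\prod_k e^{-\beta N|z_k|^2/2}. \tag{1}
$$

At $\beta=2$ this is the eigenvalue law of the complex Ginibre ensemble, and Laplace transforms of radial statistics factorize [2,3]. No such factorization is available for general $\beta$.

Cunden, Maltsev and Mezzadri [1] considered the mean radial displacement $\Delta_N=N^{-1}\sum_k|z_k|$ and its transform $\widehat{\mathcal P}_{N,\beta}(s)=\langle e^{-\beta N^2s\Delta_N}\rangle$. They found that $-(\beta N^2)^{-1}\log\widehat{\mathcal P}_{N,\beta}(s)$ tends to $J_+(s)$ for $s\ge0$, where the tilted plasma fills a disk, and to $J_-(s)$ for $s<0$, where it fills an annulus. Here

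$$
J_\pm(s)=J_0(s)\mp\frac{s^4}{48},\qquad J_0(s)=\frac12\operatorname{arsinh}\frac s2-\frac{s^2}4+\frac{s(s^2+10)\sqrt{s^2+4}}{48}. \tag{2}
$$

The fourth derivative has a jump of size one at $s=0$.

At finite $N$ the transform is entire, so by the argument of Yang and Lee [4] the jump must come from complex zeros approaching the origin. In this paper we ask where these zeros are, and how far into the complex plane (2) remains true.

Formula (2) has been extended to other radial moments [5], and cumulants of linear statistics have been studied in general dimension [6], at microscopic scales [7] and without rotational symmetry [8]. These works concern real tilts. For complex potentials, Guionnet, Kozlowski and Little [9] treat log-gases on a curve, with even $\beta$ and in the one-cut regime. We know of no corresponding result for the planar gas at general $\beta$, whose interaction is not holomorphic in the positions.

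On the phenomenological side, Janke, Johnston and Kenna [10] analysed higher-order transitions under the assumption that the zeros lie on a line. For a fourth-order jump, that line must meet the real axis at an odd multiple of $\pi/8$. Zeros that fill areas are known in other settings, such as anisotropic Ising models [11] and the random energy model [12]. We show that this also happens here at $\beta=2$. Nevertheless, a version of the relation in [10] between the jump and the zeros holds at every temperature.

***Results.*** Let $V_s(r)=r^2/2+sr$. For complex $s$ and $r$, and $m\ge0$, set

$$
\phi_m(r)=\operatorname{Re}V_s(r)-m\log|r|.
$$

For real $s$ and $r>0$, this is the energy of a charge at radius $r$ that encloses a fraction $m$ of the plasma. For $m>0$ its saddle points are the roots of $r^2+sr=m$. Call them $a(m)$ and $b(m)$, with $|a|\le\sqrt m\le|b|$, and put $e_a(m,s)=\phi_m(a)$ and $e_b(m,s)=\phi_m(b)$. Writing $b=\sqrt m\,e^{\xi+i\eta}$ and $a=-m/b$ gives

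$$
\Theta(m,s):=e_b-e_a=-m\,(\sinh2\xi\cos2\eta+2\xi). \tag{3}
$$

Suppose $\operatorname{Re}s<0$. Then $\partial_m\Theta=-2\xi<0$. Moreover, $\Theta\to-\operatorname{Re}(s^2)/2$ as $m\to0$, while $\Theta<0$ for large $m$ because $\eta\to0$. Hence $\Theta(\cdot,s)$ has a zero $m_*(s)$, necessarily unique, exactly when $s$ lies in

$$
\mathcal S=\{\pi/2<|\arg s|<3\pi/4\}.
$$

The function $m_*$ is smooth, and $m_*(\lambda s)=\lambda^2m_*(s)$ for $\lambda>0$. We define the *wedges*

$$
\mathcal W=\{s\in\mathcal S:\ m_*(s)<1\}.
$$

The upper wedge is bounded by the segment $[0,2i]$, the ray $\arg s=3\pi/4$, and the upper arc of

$$
\mathcal C=\{m_*=1\}=\Big\{-2\sinh(\xi+i\eta):\ \xi>0,\ |\eta|<\tfrac\pi2,\ \cos2\eta=-\tfrac{2\xi}{\sinh2\xi}\Big\}.
$$

This arc starts at $2i$ and is asymptotic to the ray. The complement of $\overline{\mathcal W}$ has two components,

$$
\begin{aligned}
\mathcal D_+&=\{\operatorname{Re}s>0\}\cup\{i\tau:|\tau|>2\}\cup\{s\in\mathcal S:m_*(s)>1\},\\
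\mathcal D_-&=\{|\arg(-s)|<\pi/4\}.
\end{aligned}
$$

We continue $J_\pm$ analytically from the corresponding real half-line to $\mathcal D_\pm$.

Let $s_j$ be the zeros of $\widehat{\mathcal P}_{N,\beta}$, counted with multiplicity. For $N\ge2$ put

$$
u_N(s)=\frac{\log|\widehat{\mathcal P}_{N,\beta}(s)|}{\beta N^2},\qquad\varepsilon_N=\frac{\log N}N .
$$

The function $u_N$ is subharmonic, with $\nabla^2u_N=2\pi(\beta N^2)^{-1}\sum_j\delta_{s_j}$. Positive constants $c,C$ may depend on $\beta$, and on a bound $L$ or a compact set $K$ when one is present. They never depend on $N$.

**Theorem 1.** *Fix $\beta>0$. For $s\in\overline{\mathcal D_\pm}$ with $|s|\le L$,*

$$
u_N(s)\le-\operatorname{Re}J_\pm(s)+C\varepsilon_N. \tag{4}
$$

*For every compact $K\subset\mathcal D_\pm$,*

$$
\int_K|u_N+\operatorname{Re}J_\pm|\,d^2s\le C\varepsilon_N,\qquad\#\{s_j\in K\}\le CN\log N. \tag{5}
$$

*The characteristic function follows the disk branch:*

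$$
\int_{-2}^2\Big|u_N(i\tau)+\frac{\tau^2}4-\frac{\tau^4}{48}\Big|\,d\tau\le C\varepsilon_N. \tag{6}
$$

**Theorem 2.** *Fix $\beta>0$.*

*(i) For $C\varepsilon_N^{1/4}\le R\le1/4$,*

$$
cN^2R^4\le\#\{|s_j|\le R\}\le CN^2R^4 .
$$

*(ii) For $\varepsilon_N^{1/4}\le R_1<R_2\le1/4$,*

$$
\Bigg|\frac1{\beta N^2}\sum_{\substack{R_1<|s_j|\le R_2\\ \operatorname{Im}s_j>0}}\frac1{s_j^4}+\frac i{12\pi}\log\frac{R_2}{R_1}\Bigg|\le C. \tag{7}
$$

*(iii) If a connected open set $U$ meets both $\mathcal D_+$ and $\mathcal D_-$, or contains one of the points $\pm2i$, then $\liminf_NN^{-2}\#\{s_j\in U\}>0$.*

Zeros on the single ray $\arg s=5\pi/8$, with linear density $\beta N^2|s|^3/12\pi$, would satisfy (7). This is one of the configurations allowed by [10] for a unit jump. In the integrable case the zeros behave differently.

**Theorem 3.** *Let $\beta=2$. Put $e=e_a$ for $\operatorname{Re}s\ge0$ and $e=\min(e_a,e_b)$ for $\operatorname{Re}s<0$. Then*

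$$
u_N(s)\to\frac38-\int_0^1e(m,s)\,dm\qquad\text{in }L^1_{\rm loc}(\mathbb C).
$$

*The measures $(2N^2)^{-1}\sum_j\delta_{s_j}$ converge vaguely to the measure with area density*

$$
\varrho(s)=\frac{|s^2+4m_*|}{2\pi\log|b(m_*)/a(m_*)|}\,\mathbf 1_{\mathcal W}(s),\qquad m_*=m_*(s). \tag{8}
$$

The density is positive throughout $\mathcal W$. Therefore $\mathcal D_+\cup\mathcal D_-$ is the largest open set whose compact subsets contain $o(N^2)$ zeros at every temperature.

Our last result takes the limits in the other order. Far from the origin, the zeros spread across the wedges for every $\beta$.

**Theorem 4.** *Fix $\beta>0$ and $N\ge1$, and let $\nu_k=\beta(k-1)+3/2$. For each $k=1,\dots,N$ there are a constant $\zeta_k\in\mathbb C$ and a string of simple zeros $s_{k,\ell}\in\mathcal S$, indexed by large integers $\ell$, such that as $\ell\to\infty$*

$$
\tfrac12\beta Ns_{k,\ell}^2=2\pi i\ell-\nu_k\log\ell+\zeta_k+o(1),\qquad m_*(s_{k,\ell})\to\frac{k-1}N+\frac3{2\beta N}.
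$$

***Derivation.*** We first integrate out the angles. What remains is holomorphic in the ordered radii, which can then be moved onto a complex contour. Suitable contours, the radial counterparts of the S-curves used in [9], give a harmonic upper bound on $u_N$. This bound is attained on the real axis, and subharmonicity carries the equality into the complex domain.

*Saddle points.* A root $r=|r|e^{i\eta}$ of $r^2+sr=m$ satisfies

$$
-s=\Big(|r|-\frac m{|r|}\Big)\cos\eta+i\Big(|r|+\frac m{|r|}\Big)\sin\eta. \tag{9}
$$

Thus $|\operatorname{Im}r|\le|s|$, and $\operatorname{Im}r$ has the sign of $-\operatorname{Im}s$. If $\operatorname{Re}s\neq0$, then $|a|<\sqrt m<|b|$, and both $\operatorname{Re}a$ and $-\operatorname{Re}b$ have the sign of $\operatorname{Re}s$. Along a branch of roots $r(t)$ of $r^2+sr=t$,

$$
\frac{d\log r}{dt}=\frac1{r^2+t},\qquad\frac d{dt}\phi_m(r(t))=(t-m)\operatorname{Re}\frac1{r^2+t}. \tag{10}
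$$

So if $\operatorname{Re}(r^2+t)>0$ along the branch, then $|r|$ increases and $\phi_m$ is minimal at $t=m$. The argument of $r$ is monotone as long as $r$ stays in one quadrant.

We also record the sign of $\Theta$ near the imaginary axis. At $s=i\tau$ with $|\tau|>2\sqrt m$ we have $\xi>0$ and $\cos2\eta=-1$. Just to the left of $i\tau$ with $|\tau|<2\sqrt m$, $\xi$ is small and $\cos2\eta$ stays away from $-1$. By (3),

$$
\Theta>0\ \text{ in the first case},\qquad\Theta<0\ \text{ in the second}. \tag{11}
$$

Together with the homogeneity of $m_*$, this justifies the description of $\partial\mathcal W$ and shows that $\mathcal D_+$ is open and connected.

*An exact contour formula.* Write $\widehat{\mathcal P}_{N,\beta}(s)=\mathcal Z(s)/\mathcal Z(0)$, where

$$
\mathcal Z(s)=\int_{\mathbb C^N}\prod_{i<j}|z_i-z_j|^\beta\prod_ke^{-\beta NV_s(|z_k|)}\,d^2z_k .
$$

Let $|s|\le L$. A piecewise smooth path $\gamma$ in $\mathbb C\setminus\{0\}$ from $0$ to $\infty$ is called *admissible* if:

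- $|r|$ is nondecreasing along $\gamma$;
- a continuous branch of $\arg r$ has total variation at most $2\pi$;
- this branch satisfies $|\arg r|\le\pi/6$ whenever $|r|\ge2L+2$.

Powers of $r$ are defined with this branch.

**Lemma 1.** *There are numbers $g_{\mathbf n}\ge0$, indexed by $\mathbf n\in\mathbb N_0^{N-1}$ and depending only on $N$ and $\beta$, with $g_{\mathbf 0}=1$ and $\sum g_{\mathbf n}\le N^{\beta N/2}$, such that for every admissible $\gamma$*

$$
\mathcal Z(s)=N!\,(2\pi)^N\int_{r_1\prec\dots\prec r_N}G(r)\prod_{k=1}^Nr_k^{\beta(k-1)+1}e^{-\beta NV_s(r_k)}\,dr_k . \tag{12}
$$

*Here $\prec$ is the order along $\gamma$, and $G(r)=\sum_{\mathbf n}g_{\mathbf n}\prod_{k<N}(r_k/r_{k+1})^{2n_k}$.*

*Proof.* Order the charges by their moduli $r_k=|z_k|$ and put $q_k=z_k/z_{k+1}$. Then

$$
\prod_{i<j}|z_i-z_j|^\beta=|Q(q)|^2\prod_kr_k^{\beta(k-1)},\qquad Q(q)=\prod_{i<j}(1-q_i\cdots q_{j-1})^{\beta/2}.
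$$

For any $\beta>0$, the function $Q$ is holomorphic in the unit polydisk and continuous on its closure, and $Q(0)=1$. Let $g_{\mathbf n}$ be the squared moduli of its Taylor coefficients. By Parseval's identity, the angular average of $|Q|^2$ is $G(r)$. The sum $\sum g_{\mathbf n}$ is the average of $\prod|z_i-z_j|^\beta$ over $|z_1|=\dots=|z_N|=1$. Hadamard's inequality for the Vandermonde determinant bounds it by $N^{\beta N/2}$. This proves (12) for $\gamma=(0,\infty)$.

For general $\gamma$, keep a part running from modulus $\lambda$ to modulus $1/\lambda$. Join its ends to the points $\lambda$ and $1/\lambda$ by circular arcs on the Riemann surface of $\log r$. Each term of $G$ gives an iterated integral of functions that are entire in $\log r$. Such an integral depends only on the endpoints of the path, as one sees by integrating over $r_1,r_2,\dots$ in turn. It therefore equals the integral along $[\lambda,1/\lambda]$.

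On both paths $|r_k/r_{k+1}|\le1$, so the series converges uniformly and $|G|\le N^{\beta N/2}$. The integrals of $|r^{\beta(k-1)+1}e^{-\beta NV_s}|$ are finite on $\gamma$, and on the two arcs they tend to zero as $\lambda\to0$. The formula follows. ∎

**Lemma 2.** *Let $\gamma$ be admissible and $e_\gamma(m)=\inf_\gamma\phi_m$. Then, uniformly in $\gamma$ and in $|s|\le L$,*

$$
\log|\mathcal Z(s)|\le-\beta N^2\int_0^1e_\gamma(m)\,dm+CN\log N .
$$

*Proof.* With $m_k=(k-1)/N$, the $k$-th factor in (12) has modulus $|r_k|e^{-\beta N\phi_{m_k}(r_k)}$. For $m\in[0,1]$, admissibility gives $\phi_m(r)\ge|r|^2/8-C$ on $\gamma$. Evaluating at a point with $|r|=1$ gives $e_\gamma(m)\le C$. Since $\phi_m-e_\gamma(m)\ge0$ and $|dr|\le d|r|+|r|\,|d\arg r|$,

$$
\int_\gamma e^{-\beta N(\phi_m-e_\gamma(m))}|r|\,|dr|\le C\int_\gamma e^{-\beta|r|^2/8}|r|\,|dr|\le C.
$$

Bound $G$ by Lemma 1 and drop the ordering. This gives

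$$
\log|\mathcal Z|\le-\beta N\sum_ke_\gamma(m_k)+CN\log N .
$$

The function $e_\gamma$ is concave and bounded by $C$ on $[0,1]$, so its variation is bounded. The sum is therefore $N\int_0^1e_\gamma+O(1)$. ∎

*The real axis.* For real $s$, the infimum of $\phi_m$ on $(0,\infty)$ is its value at $\rho(m)=(\sqrt{s^2+4m}-s)/2$. The integral $\int_0^1\phi_m(\rho(m))\,dm$ equals $3/8$ at $s=0$. Its $s$-derivative is

$$
\int_0^1\rho(m)\,dm=\frac{(s^2+4)^{3/2}-6s-|s|^3}{12},
$$

which is $J_\pm'(s)$ for $\pm s\ge0$. Now $\rho=a$ for $s>0$ and $\rho=b$ for $s<0$. For $m\le1$, both roots are holomorphic in $s\notin[-2i,2i]$. Analytic continuation thus gives

$$
\int_0^1e_a\,dm=\operatorname{Re}J_++\tfrac38\ \text{ on }\mathcal D_+,\qquad\int_0^1e_b\,dm=\operatorname{Re}J_-+\tfrac38\ \text{ on }\mathcal D_-. \tag{13}
$$

For a lower bound at real $s$, use (12) on $(0,\infty)$, where $G\ge1$, and restrict $r_k$ to $[\rho(m_k),\rho(m_{k+1})]$. These intervals are ordered and have length at least $c/N$, so $\int r\,dr\ge cN^{-2}$ on each. By (10), $\phi_{m_k}$ exceeds its infimum by at most $1/N$ on the $k$-th interval. The resulting bound matches Lemma 2 up to $CN\log N$. Hence

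$$
\log\mathcal Z(s)=-\beta N^2\big(J_\pm(s)+\tfrac38\big)+O(N\log N),\qquad0\le\pm s\le L. \tag{14}
$$

*Three contours.* We now find admissible paths with $e_\gamma=e_a$ for $s\in\mathcal D_+$ off the imaginary axis, and with $e_\gamma=e_b$ for $s\in\mathcal D_-$.

(A) Let $\operatorname{Re}s>0$, and take $\gamma=\{a(t):t>0\}$. Since $|a|^2<t$, we have $\operatorname{Re}(a^2+t)>0$. By (9) and (10), the path is admissible and $e_\gamma=e_a$.

(B) Let $s\in\mathcal S$ with $m_*>1$. By conjugation we may assume $\operatorname{Im}s<0$. Then $a(t)$ lies in the second quadrant and $B=b(1)$ lies in the first. The modulus $|a(t)|$ still increases from $0$ to $\infty$, so $|a(M)|=|B|$ for some $M>1$. Let $\gamma$ follow $a(t)$ for $0<t\le M$, then the shorter circular arc from $a(M)$ to $B$, and then the horizontal ray $B+[0,\infty)$. This path is admissible because $|B|\le L+1$ and $|\operatorname{Im}B|\le L$.

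We claim that $\phi_1\ge\phi_1(B)$ on the arc and on the ray. If $w^2+sw=t$ and $r=we^{i\theta}$, Taylor's formula gives

$$
\operatorname{Re}[V_s(r)-V_s(w)]=-(1-\cos\theta)\big(t+\operatorname{Re}(wr)\big). \tag{15}
$$

Taking $w=a(M)$ shows that $a(M)$ maximizes $\operatorname{Re}V_s$ on its circle. Taking $w=B$ then shows that $a(M)$ lies in the half-plane $\Pi=\{r:\operatorname{Re}(Br)\le-1\}$. The point $B$ also lies in $\Pi$, since $\Theta(1,s)>0$ and (3) give

$$
\operatorname{Re}B^2=e^{2\xi}\cos2\eta\le-\frac{2\xi e^{2\xi}}{\sinh2\xi}<-1. \tag{16}
$$

As $0\notin\Pi$, the whole shorter arc lies in $\Pi$, and (15) proves the claim there. On the ray, the inequality $\log|1+z|\le\operatorname{Re}z+|z|^2/2$ gives

$$
\phi_1(B+y)-\phi_1(B)=\frac{y^2}2+\operatorname{Re}\frac yB-\log\Big|1+\frac yB\Big|\ge\frac{y^2}2\big(1-|B|^{-2}\big)\ge0 .
$$

On the arc and the ray we therefore have $\phi_1(r)>\phi_1(a(1))$ and $|r|\ge|a(1)|$. For $m\le1$ this implies

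$$
\phi_m(r)=\phi_1(r)+(1-m)\log|r|\ge\phi_m(a(1)).
$$

So the infimum of $\phi_m$ is taken on the first piece of $\gamma$, and $e_\gamma=e_a$ on $(0,1]$.

(C) Suppose that a branch of roots $r(t)$, $t\ge t_0\ge0$, satisfies $|\arg r(t)|<\pi/4$. Let $\gamma$ be the segment from $0$ to $r(t_0)$, followed by this branch. It is admissible by (9) and (10).

On the segment $r=\lambda r(t_0)$, the function $\lambda\,\partial_\lambda\operatorname{Re}V_s=\operatorname{Re}(r^2+sr)$ is convex in $\lambda$, with end values $0$ and $t_0$. It is thus at most $t_0$, so $\phi_m$ is nonincreasing on the segment when $m\ge t_0$. Consequently $e_\gamma(m)=\phi_m(r(m))$ for $m\ge t_0$.

For $s\in\mathcal D_-$, equation (9) gives $|\arg b(t)|\le|\arg(-s)|<\pi/4$. We may then take $r=b$ and $t_0=0$, with $b(0)=-s$, and obtain $e_\gamma=e_b$.

*From upper bounds to zeros.* We use the compactness theorem for subharmonic functions [13, Theorem 4.1.9]. It states that, on a connected open set, a sequence of subharmonic functions that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$.

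**Lemma 3.** *Let $D$ be open and connected, $p\in D$, and $K\subset D$ compact. If $v$ is subharmonic on $D$, with $v\le\lambda$ and $v(p)\ge-\lambda$ for some $\lambda>0$, then*

$$
\int_K|v|+(\nabla^2v)(K)\le C(D,K,p)\,\lambda .
$$

*Proof.* By scaling, take $\lambda=1$. The compactness theorem bounds these functions in $L^1_{\rm loc}$. Testing the positive measure $\nabla^2v$ against a cutoff function bounds its mass. ∎

*Proof of Theorem 1.* The three contours, Lemma 2, (13) and (14) give (4) on $\mathcal D_\pm$ off the imaginary axis. The constant is uniform, so (4) extends to the closures by continuity. By (14), $u_N+\operatorname{Re}J_\pm\ge-C\varepsilon_N$ at $s=\pm1$. Lemma 3, applied on a bounded subdomain of $\mathcal D_\pm$ containing $K$ and $\pm1$, gives (5).

For (6), the function $v=u_N+\operatorname{Re}J_+-C\varepsilon_N$ is nonpositive on the half-disk $\{|s|\le3,\ \operatorname{Re}s\ge0\}$. If $\omega$ is the harmonic measure of the half-disk seen from $1$, then $\int|v|\,d\omega\le|v(1)|\le C\varepsilon_N$. On $[-2i,2i]$ the density of $\omega$ is bounded below, and $\operatorname{Re}J_+(i\tau)=\tau^2/4-\tau^4/48$. ∎

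*Proof of Theorem 2.* Put $h=u_N+\operatorname{Re}J_0$, which is subharmonic in $|s|<2$ and vanishes at $0$. We first prove a bound that also holds inside the wedges:

$$
h(s)\le C(|s|^4+\varepsilon_N),\qquad|s|\le1. \tag{17}
$$

Use contour (C) with $t_0=|s|^2$ and $r(t)=(\sqrt{s^2+4t}-s)/2$. By (9), $2\sqrt t\,|\sin\arg r|\le|s|$, so the whole contour lies in $|\arg r|\le\pi/6$. Set

$$
F(m)=m^2\big[J_0(s/\sqrt m)+\tfrac38\big]-\tfrac14m^2\log m .
$$

For $s>0$, rescaling (13) gives $\int_0^me_a(t,s)\,dt=F(m)-s^4/48$. Hence $F'(m)=V_s(r(m))-m\log r(m)$, first for $s>0$ and then, by analytic continuation, for $|s|<2\sqrt m$. It follows that

$$
\int_{t_0}^1e_\gamma\,dm=\operatorname{Re}J_0(s)+\tfrac38+\tfrac14t_0^2\log t_0+O(t_0^2).
$$

For $m\le t_0$ and $r\in\gamma$, write $|r|=|s|x$. Then

$$
\phi_m(r)\ge t_0\big(\tfrac14x^2-2x\big)-\tfrac m2\log t_0\ge-4t_0-\tfrac m2\log t_0 .
$$

Thus $\int_0^{t_0}e_\gamma\,dm\ge-4t_0^2-\frac14t_0^2\log t_0$. The logarithms cancel, and Lemma 2 with (14) gives (17).

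Now let $\varepsilon_N^{1/4}\le R\le1/4$ and $h^R(\sigma)=R^{-4}h(R\sigma)$. On $|\sigma|<4$ we have $h^R\le C$, and $h^R(0)=0$. Lemma 3 yields

$$
\int_{|s|\le2R}|h|\,d^2s\le CR^6,\qquad\#\{|s_j|\le2R\}\le CN^2R^4. \tag{18}
$$

This is the upper bound in (i).

Next consider $h^R\mp\operatorname{Re}\sigma^4/48$ on the part of $|\sigma|<4$ lying in the right half-plane (upper sign) or in $\mathcal D_-$ (lower sign). By (4) it is at most $C\varepsilon_NR^{-4}$. By (14) it is at least $-C\varepsilon_NR^{-4}$ at $\sigma=\pm1$. Let $A_+(R)$ and $A_-(R)$ be the parts of $R/2\le|s|\le2R$ with $\arg s$ in $[0,\pi/4]$ and in $[7\pi/8,\pi]$, respectively. Lemma 3 gives

$$
\int_{A_\pm(R)}\Big|h\mp\frac{\operatorname{Re}s^4}{48}\Big|\,d^2s\le C\varepsilon_NR^2,\qquad\#\{s_j\in A_\pm(R)\}\le CN^2\varepsilon_N. \tag{19}
$$

Write $\theta=\arg s$. Choose a smooth $\chi(\theta)$ with compact support in $(0,\pi)$ and equal to $1$ on $[\pi/4,7\pi/8]$. Choose a smooth $f$ supported in $[R_1/2,2R_2]$ and equal to $1$ on $[R_1,R_2]$, with $|f^{(n)}(x)|\le Cx^{-n}$ for $n\le2$. For $\psi(s)=s^{-4}\chi(\theta)f(|s|)$ we have

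$$
\frac1{\beta N^2}\sum_j\psi(s_j)=\frac1{2\pi}\int h\,\nabla^2\psi\,d^2s. \tag{20}
$$

The left side differs from the normalized sum in (7) by $O(1)$. Indeed, zeros in the two end annuli contribute $O(1)$ by (18). Zeros in the upper half-plane where $\chi\ne1$ contribute at most $C\sum_{n\ge0}\varepsilon_N(2^nR_1)^{-4}=O(1)$ by (19).

On the right side, the two end annuli again contribute $O(1)$ by (18). Between them,

$$
\nabla^2\psi=|s|^{-6}e^{-4i\theta}(\chi''-8i\chi'),
$$

which is supported in the angular ranges of $A_\pm$. By (19) and the same geometric sum, we may replace $h$ there by $\pm|s|^4\cos(4\theta)/48$ at a cost $O(1)$. Finally,

$$
\cos4\theta\;e^{-4i\theta}(\chi''-8i\chi')=\tfrac12\big[(1+e^{-8i\theta})\chi'\big]'-4i\chi'.
$$

This integrates to $-4i$ over the range where $\chi$ rises, and to $4i$ over the range where it falls. The right side of (20) is therefore

$$
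\frac{-8i}{2\pi\cdot48}\log\frac{R_2}{R_1}+O(1),
$$

which proves (ii).

For the lower bound in (i), take $R_2=R$ and $R_1=R/A$. Choose the constant $A$ so large that the normalized sum in (7) has modulus at least $1$. Each $|s_j|^{-4}$ in it is at most $(A/R)^4$, so it has at least $\beta N^2R^4/A^4$ terms.

Suppose (iii) fails. The $u_N$ are locally uniformly bounded above, since $u_N(s)\le u_N(\operatorname{Re}s)$, and $u_N(0)=0$. Hence a subsequence converges in $L^1_{\rm loc}$ to a function $u$ that is harmonic in $U$. By (5), the holomorphic function $Y=2-8\,\partial_s^2u$ equals $2+4J_\pm''=s\sqrt{s^2+4}\mp s^2$ on $U\cap\mathcal D_\pm$. So whenever $U$ meets $\mathcal D_\pm$,

$$
(Y\pm s^2)^2=s^2(s^2+4)\qquad\text{throughout }U.
$$

The two identities together force $Y=0$ and $s^4=s^2(s^2+4)$, which is absurd. If $U$ contains $2i$ or $-2i$, it meets $\mathcal D_+$, and the identity with the upper sign makes a function with a simple zero into a holomorphic square. This is also impossible. ∎

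***The integrable case $\beta=2$.*** The product formula of [2,3] reads

$$
\widehat{\mathcal P}_{N,2}(s)=\prod_{k=1}^N\frac{I_k(s\sqrt{N/k})}{I_k(0)},\qquad I_k(\sigma)=\int_0^\infty x^{2k-1}e^{-2kV_\sigma(x)}\,dx .
$$

Each factor is a parabolic cylinder function up to an elementary prefactor, and its large-order asymptotics are classical [14]. We include a short argument for the weak form that we need.

*Proof of Theorem 3.* Let $w_k=(2k)^{-1}\log|I_k|$. The inequality $2|\sigma|x\le x^2/2+2|\sigma|^2$ gives

$$
w_k(\sigma)-w_k(0)\le|\sigma|^2+\tfrac12\log2. \tag{21}
$$

We claim that $w_k\to-e(1,\cdot)$ in $L^1_{\rm loc}(\mathbb C)$. On the real axis, pointwise convergence is Laplace's method. For $\operatorname{Re}\sigma>0$, contour (A) gives $w_k\le-e_a(1,\sigma)+O(1/k)$ locally uniformly. Lemma 3 then gives convergence in $L^1_{\rm loc}$ on that half-plane.

For $\operatorname{Re}\sigma<0$, write

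$$
I_k(\sigma)=I_k(-\sigma)+H_k(\sigma),\qquad H_k(\sigma)=\int_{\mathbb R}x^{2k-1}e^{-2kV_\sigma(x)}\,dx .
$$

Up to a constant, $H_k$ is $e^{k\sigma^2}$ times a Hermite polynomial in $i\sqrt k\,\sigma$, so all its zeros are imaginary. Hence the functions $H_k^{1/2k}$ are holomorphic and locally uniformly bounded in the left half-plane. Laplace's method on the negative axis and Vitali's theorem give $(2k)^{-1}\log|H_k|\to-e_b(1,\sigma)$ there.

The term $I_k(-\sigma)$ has rate $-e_a(1,-\sigma)=-e_a(1,\sigma)$. The two rates differ off the null set $\mathcal C$, so $w_k\to-\min(e_a,e_b)$ locally in measure. The compactness theorem and (21) upgrade this to the claim.

Now

$$
u_N(s)=\frac1N\sum_{k=1}^N\frac kN\Big[w_k\big(s\sqrt{N/k}\big)-w_k(0)\Big].
$$

Each summand is subharmonic, vanishes at $0$, and is at most $|s|^2+1$ by (21). By Lemma 3, the terms with $k<\lambda N$ contribute $O(\lambda)$ in $L^1(K)$, for any compact $K$. By the claim and scaling, each remaining summand differs from $e(k/N,0)-e(k/N,s)$ by $o(1)$ in $L^1(K)$, uniformly in $k$. Letting $N\to\infty$ and then $\lambda\to0$ gives the stated limit, which we call $u$.

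It remains to compute $\nabla^2u$. By (11), near each point of the imaginary axis other than $\pm2i\sqrt m$, the function $e(m,\cdot)$ is the value of $\phi_m$ at a single holomorphic root. So $-e(m,\cdot)$ is harmonic off the closure of $\sqrt m\,\mathcal C$. The two endpoints carry no mass, since $-e$ is continuous and subharmonic.

Near $\sqrt m\,\mathcal C$ we have $-e=-e_b+\max(\Theta,0)$. Its Laplacian is arc length on this curve multiplied by $|\nabla\Theta|=|b-a|$. These curves are the level sets of $m_*$, and

$$
|\nabla m_*|=\frac{|\nabla\Theta|}{|\partial_m\Theta|}=\frac{|b-a|}{\log|b/a|}.
$$

Integrating over $m\in(0,1)$ with the coarea formula gives $\nabla^2u=\mathbf 1_{\mathcal W}\,|b-a|^2/\log|b/a|$. Since $(b-a)^2=s^2+4m_*$, this is $2\pi\varrho$. ∎

The zeros also bear on the fourth cumulant discussed in [1]. The transform has order at most two, so Hadamard's factorization gives

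$$
(\beta N^2)^4\kappa_4(\Delta_N)=-6\sum_js_j^{-4}.
$$

The logarithm in (7) is purely imaginary and cancels between conjugate zeros. The transition therefore need not make the rescaled cumulant diverge, and at $\beta=2$ it does not. By the independence of the moduli [2],

$$
N^6\kappa_4(\Delta_N)=\sum_{k=1}^N\big[(4k+2)v_k-6v_k^2-k\big],\qquad v_k=k-\frac{\Gamma(k+\frac12)^2}{\Gamma(k)^2}.
$$

Stirling's series gives $v_k=\frac14-\frac1{32k}-\frac1{128k^2}+O(k^{-3})$, so the summand is $O(k^{-2})$ and the sum converges. The irregular behaviour reported in Fig. 2 of [1] is presumably due to rounding in this heavily cancelling expression.

***Role of the logarithmic interaction.*** For the free gas considered in [1], the transform is the $N$-th power of the one-particle transform. Its zeros do not move with $N$, and the string given by Theorem 4 for one particle is repeated $N$ times. The interaction splits this string into $N$ distinct ones, because the cost of moving a charge to the origin depends on how many charges are already there.

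*Proof of Theorem 4.* Put $p=-s=p_1+ip_2$, and let $|p|\to\infty$ with $\arg p\to\pi/4$. Use (12) on the path with two legs,

$$
r=iy\quad(0<y\le p_2),\qquad r=p+y\quad(y\ge-p_1).
$$

It is admissible with $L=|s|$. On the first leg $\operatorname{Re}V_s\ge p_2y/2$, and on the second $V_s=(y^2-p^2)/2$. Write $\mathcal Z=\sum_{n=0}^N\mathcal Z_n$, where in $\mathcal Z_n$ exactly the first $n$ variables lie on the first leg.

In $\mathcal Z_n$, substitute $r_k=ix_k/|p|$ for $k\le n$ and $r_k=p+y_k$ for $k>n$. The ratio $r_k/r_{k+1}$ equals $x_k/x_{k+1}$ for $k<n$, tends to $0$ for $k=n$, and tends to $1$ for $k>n$. So $G$ tends to a bounded function $G_n(x)\ge1$, homogeneous of degree zero. After extracting the powers of $p$ and the factor $e^{\beta N(N-n)p^2/2}$, dominated convergence applies.

The limiting $y$-integral is a positive Gaussian integral. The limiting $x$-integral is

$$
\int_{0<x_1<\dots<x_n}G_n(x)\prod_{k\le n}x_k^{\beta(k-1)+1}e^{-\beta N\alpha x_k}\,dx_k,\qquad\alpha=e^{-i\pi/4}.
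$$

By homogeneity and analytic continuation from $\alpha>0$, it is a positive constant times a power of $\alpha$. In particular, it is not zero. Therefore

$$
\mathcal Z_n=(1+o(1))\,T_n,\qquad T_n=A_n\,e^{\beta N(N-n)p^2/2}\prod_{k\le n}p^{-\beta(k-1)-2}\prod_{k>n}p^{\beta(k-1)+1},
$$

with constants $A_n\ne0$. In terms of $w=\beta Np^2/2$, we have $T_{j-1}/T_j=B_j\,w^{\nu_j}e^w$ with constants $B_j\ne0$.

Fix $k$ and put $w=2\pi i\ell-\nu_k\log\ell+\zeta$, with $\zeta$ in a compact set. As $\ell\to\infty$, the ratio $|T_{j-1}/T_j|$ is of order $\ell^{\nu_j-\nu_k}$. It tends to $0$ for $j<k$ and to $\infty$ for $j>k$, so $T_{k-1}$ and $T_k$ dominate all other terms. Hence

$$
\mathcal Z/T_k\to1+B_k(2\pi i)^{\nu_k}e^\zeta
$$

locally uniformly in $\zeta$. Hurwitz's theorem gives a simple zero converging to a chosen zero $\zeta_k$ of the right side.

Finally, for fixed $m>0$ and large $|s|$ we have $\Theta(m,s)=-\frac12\operatorname{Re}s^2-2m\log|s|+O(1)$. At $s_{k,\ell}$ this equals $\big(\nu_k/(\beta N)-m\big)\log\ell+O(1)$. Since $\Theta$ decreases in $m$, it follows that $m_*(s_{k,\ell})\to\nu_k/(\beta N)$. ∎

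***Conclusions.*** At every temperature, the disk and annulus free energies of [1] govern the Laplace transform outside the same two wedges. The order of the transition appears as the exponent in the count $N^2R^4$, and the size of the jump appears as the coefficient in (7). At $\beta=2$ the zeros fill the wedges with the density (8).

Two questions remain open. The first is the large-$N$ density inside the wedges for $\beta\ne2$. Theorem 4 does not settle it, because it keeps $N$ fixed. Inside $\mathcal W$ the dominant saddle switches from $a$ to $b$ at $m_*$, and the computation (16) shows that $|b(m)|$ is decreasing there. No admissible contour can then visit the saddles in order, so (8) may depend on integrability. The second question is whether Theorem 2 holds down to $R\sim N^{-1/2}$, where the count $N^2R^4$ becomes of order one.
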